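# The Price of Censoring-Free Two-Sample Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The group favored by the log-rank test can change with the censoring distribution, which is a main reason for preferring measures such as Kendall's tau. We determine how much efficiency must be given up to remove this dependence, optimizing over all effect measures and all tests. Failure times are continuous and censoring is independent. Efficiency is measured against the log-rank test under local proportional hazards alternatives, in the worst case over a class of censoring patterns with event probability at least $d>0$.

For every such class we give exact formulas for the best Pitman efficiency and for the best efficiency in the limit of small error probabilities. The second is determined by two censoring patterns at a time. If only $d$ is known, the best efficiency of a fixed effect measure is exactly $d$, for all error probabilities below one half. A measure whose margins are tuned to the sample size raises the limiting value to $4d/(1+\sqrt d)^2$. If the patterns are nested, such a measure has limiting efficiency at least $1/4$, and at fixed error probabilities it loses at most a factor of order $\log\log(1/d)$. This order is exact for administrative censoring. The optimal values are approached by tests built from finitely many weighted versions of Kendall's tau.

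## 1. INTRODUCTION

Comparing two groups of right censored failure times is a basic task in biostatistics. The log-rank (LR) test is the usual choice because it is asymptotically most powerful against local proportional hazards (PH) alternatives, whatever the censoring. It achieves this by weighting each time according to the numbers at risk. When the hazards are not proportional, the quantity being examined therefore depends on the censoring (Struthers and Kalbfleisch, 1986). Tai, Wang and Wells (2022) give an example in which the survival curves are fixed and the LR statistic changes direction as the censoring becomes lighter. They recommend Kendall's tau between the group indicator and the failure time, whose estimator is equivalent to the statistic of Efron (1967). In their most heavily censored PH simulation, its power is almost that of the LR test. This raises the question of whether dependence on censoring can be removed at little cost.

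Many measures are defined by the survival curves alone. They include average hazard ratios (Kalbfleisch and Prentice, 1981; Xu and O'Quigley, 2000) and contrasts of restricted mean survival times at a fixed horizon. The efficiency of a given weighted log-rank (WLR) statistic under given censoring is classical (Gill, 1980). Tian et al. (2018) and Meng, Tian and Uno (2026) compare particular measures with the hazard ratio. Maximin efficiency robust tests (Gastwirth, 1985) guard against an unknown alternative within one design. These results do not bound what an arbitrary measure can achieve when the same measure must serve several censoring patterns. We know of no earlier solution to that problem.

In this article we solve it for local alternatives. If the whole power curve is to be guaranteed, a single weighted Kendall's tau is optimal among all procedures. If only a prescribed high power is required, a nonlinear combination of such measures can be more efficient by an unbounded factor, and the only obstruction comes from pairs of censoring patterns. The results cover the alternatives of Harrington and Fleming (1982), which include PH and proportional odds.

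Several of our tools have antecedents. Pairwise obstructions are familiar in adaptive estimation (Lepski, 1990; Brown and Low, 1996), as is an iterated-logarithm loss in adaptive testing (Spokoiny, 1996). Goldenshluger, Juditsky and Nemirovski (2015) combine pairwise separating functionals to test unions of convex hypotheses. Here such a combination defines the effect measure, which is then tested by the intersection-union method (Berger, 1982).

Section 2 sets out the framework, and Section 3 states the optimality theorems. Section 4 gives numerical examples, and Section 5 concludes. All proofs are in the Supporting Information that follows the references.

## 2. PROPOSED FRAMEWORK FOR RIGHT CENSORED DATA

### 2.1 Censoring-free rules

For $\ell=0,1$, let the failure time $T^{(\ell)}$ have a continuous distribution $F_\ell$ on $(0,\infty)$, with survival function $S_\ell$ and cumulative hazard $\Lambda_\ell$. It is censored by an independent variable $C^{(\ell)}\in[0,\infty]$, where $G_\ell(t)=\Pr(C^{(\ell)}\ge t)$ is arbitrary. We observe independent random samples of fixed sizes $n_\ell$, with $n=n_0+n_1$ and $n_\ell/n\to p_\ell\in(0,1)$. Throughout, $0<\alpha,\beta<1/2$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta$.

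A rule $D_n$ is a possibly randomized function of the data with values $+$ (Group 1 is better), $-$ (Group 0 is better) and $0$ (no conclusion). We call it *censoring-free* if there are disjoint sets $A_n^+$ and $A_n^-$ of pairs $(F_0,F_1)$, neither containing a pair with $F_0=F_1$, such that for both signs

$$\limsup_{n\to\infty}\ \sup_{(F_0,F_1)\notin A_n^\pm}\ \sup_{G_0,G_1}\Pr(D_n=\pm)\le\alpha. \tag{1}$$

If the sets do not depend on $n$, the rule has a *fixed measure*. The sets are then those on which some functional of $(F_0,F_1)$ is positive and negative. No regularity of this functional is assumed. The general definition also permits margins chosen together with the sample size.

Condition (1) amounts to excluding reversals. Suppose a rule has asymptotic level $\alpha$ in each direction when $F_0=F_1$, uniformly in the distributions. Suppose also that, for some $\epsilon_n\to0$, no pair yields $+$ under one censoring pattern and $-$ under another, both with probability above $\alpha+\epsilon_n$. After enlarging $\epsilon_n$ if necessary, (1) holds with $A_n^\pm$ the set of pairs for which some censoring gives $\Pr(D_n=\pm)>\alpha+\epsilon_n$.

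### 2.2 Local alternatives and guaranteed efficiency

Fix $\rho\ge0$ and put $k=2\rho+1$. Let $F$ be a continuous baseline with survival function $S$ and cumulative hazard $\Lambda$. For a bounded measurable function $a$ on $[0,1]$, let $P_n(a)$ be the pair $(F_0,F_1)$ with

$$d\Lambda_0=\Big(1+\frac{p_1b}{\sqrt n}\Big)d\Lambda,\qquad d\Lambda_1=\Big(1-\frac{p_0b}{\sqrt n}\Big)d\Lambda,\qquad b=\Big(\frac{k}{p_0p_1}\Big)^{1/2}S^\rho\,a(1-S^k). \tag{2}$$

A constant $a$ gives PH when $\rho=0$, and proportional odds to first order when $\rho=1$.

Let $G=G_0G_1/(p_0G_0+p_1G_1)$, with $0/0=0$, and let $t_u$ be the first time at which $1-S^k=u$. The *censoring profile* is the nonincreasing function $\gamma(u)=G(t_u)\in[0,1]$. Profiles that agree almost everywhere are identified. Write

$$I_\gamma=\int_0^1\gamma,\qquad \theta_\gamma=I_\gamma^{-1/2},\qquad \|a\|_\gamma^2=\int_0^1a^2\gamma .$$

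The number $I_\gamma$ is the fraction of information left by censoring. When $\rho=0$ and $G_0=G_1$, it is the probability that a failure is observed. Against $P_n(\delta\theta_\gamma)$, the optimal WLR test has limiting power $\Phi(\delta-z_\alpha)$ (Gill, 1980; Harrington and Fleming, 1982). This test is our benchmark, and it is the LR test when $\rho=0$.

Let $\Gamma$ be any nonempty class of profiles with $I_\gamma\ge d$ for all $\gamma\in\Gamma$, where $0<d<1$. The guaranteed power of a rule is

$$\Pi(\delta)=\inf\ \liminf_{n\to\infty}\ \Pr\nolimits_{P_n(\pm\delta\theta_\gamma)}(D_n=\pm).$$

The infimum is over both signs and all $(F,G_0,G_1)$ with profile $\gamma\in\Gamma$. We study three optimal efficiencies, each a ratio of required sample sizes.

- $\mathcal E_1$ is the supremum of the numbers $e$ for which some censoring-free rule has $\Pi(\delta)\ge\Phi(\sqrt e\,\delta-z_\alpha)$ for all $\delta>0$. This is the best guaranteed Pitman efficiency.
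- $\mathcal E_2=(z/\delta_2)^2$, where $\delta_2$ is the infimum of the numbers $\delta>0$ for which some censoring-free rule with a fixed measure has $\Pi\ge1-\beta$ on $[\delta,\infty)$.
- $\mathcal E_3=(z/\delta_3)^2$, where $\delta_3$ is defined in the same way using all censoring-free rules.

### 2.3 Weighted Kendall's tau and WLR statistics

A *weight* is a function $r\ge0$ on $[0,1]$ with $0<\int r<\infty$. With $\bar S=(S_0S_1)^{1/2}$, define

$$\tau(r)=(kp_0p_1)^{1/2}\int r(1-\bar S^k)\,\bar S^{\rho+1}\,d(\Lambda_0-\Lambda_1), \tag{3}$$

where the integral is over $\{\bar S>0\}$. For bounded $r$, this is proportional to

$$E\big\{\mathrm{sign}(T^{(1)}-T^{(0)})\,w(T^{(0)}\wedge T^{(1)})\big\},\qquad w=r(1-\bar S^k)\,\bar S^{\rho-1}.$$

Thus $\tau(r)$ is a weighted Kendall's tau that does not involve the censoring. The ordinary coefficient $\tau_b$ corresponds to $r(u)=1-u$ when $\rho=0$, and to $r\equiv1$ when $\rho=1$.

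Put $\sigma_\gamma^2(r)=\int r^2/\gamma$, which may be infinite. The efficiency of the WLR test associated with (3) is

$$\mathrm{eff}(r,\gamma)=\frac{(\int r)^2}{I_\gamma\,\sigma_\gamma^2(r)}. \tag{4}$$

It equals one only if $r$ is proportional to $\gamma$.

## 3. OPTIMAL METHODOLOGY FOR UNKNOWN CENSORING

### 3.1 Pitman efficiency

Define

$$e_1(\Gamma)=\sup_r\inf_{\gamma\in\Gamma}\mathrm{eff}(r,\gamma).$$

Theorem 1 shows that no other measure or test improves on this value.

**Theorem 1**: *For every class $\Gamma$ as in Section 2.2, $\mathcal E_1=e_1(\Gamma)$. The supremum is approached by Wald tests for a single fixed measure $\tau(r)$. In particular, $\mathcal E_2\ge e_1(\Gamma)$.*

The proof is in Web Appendix B1. The bound applies to every censoring-free test whose limiting power has the form $\Phi(c\delta-z_\alpha)$, as is the case for the usual Wald tests. All our upper bounds on efficiency use (1) only along the local pairs (2) and for profiles in $\Gamma$. They remain true if the rule is told the censoring distributions.

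### 3.2 Efficiency at a prescribed power

A trial is normally designed for one power. The relevant constants are then

$$e_2(\Gamma)=\inf_{\gamma,\gamma'\in\Gamma}e_1(\{\gamma,\gamma'\}),\qquad e_3(\Gamma)=\inf_{\gamma,\gamma'\in\Gamma}\ \sup_r\left\{\frac{(\theta_\gamma+\theta_{\gamma'})\int r}{\sigma_\gamma(r)+\sigma_{\gamma'}(r)}\right\}^2 .$$

In both, the weight may change from one pair of profiles to another.

**Theorem 2**: *There is an absolute constant $C$ such that, for every class $\Gamma$ as in Section 2.2, all $\alpha,\beta\in(0,1/2)$ and $m=2,3$,*

$$e_m(\Gamma)\left[1+\frac{C\sqrt{\log\{(3+z)/d\}}}{z}\right]^{-2}\le\mathcal E_m\le e_m(\Gamma).$$

*Hence $\mathcal E_m\to e_m(\Gamma)$ as $\alpha\to0$ or $\beta\to0$.*

The proof is in Web Appendix B2. To construct the rules, we approximate $\Gamma$ by finitely many profiles $\gamma_1,\dots,\gamma_N$. Each pair receives a weight $r_{ij}=r_{ji}$ and margins with $c_{ij}+c_{ji}\ge0$. Define

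$$A_n^\pm=\Big\{(F_0,F_1):\ \max_i\min_j\big[\pm\sqrt n\,\tau(r_{ij})-c_{ij}\big]>0\Big\}. \tag{5}$$

These sets are disjoint. Indeed, if row $i$ witnessed membership in $A_n^+$ and row $j$ witnessed membership in $A_n^-$, then $c_{ij}<\sqrt n\,\tau(r_{ij})<-c_{ji}$, which is impossible.

The analyst estimates the profile, selects the corresponding row, and tests every inequality in that row. The test adapts to the censoring, while the hypothesis stays the same. With zero margins, (5) is a fixed measure.

### 3.3 Closed forms for three censoring classes

Let $\Gamma_d^{\rm all}$ contain all profiles with $I_\gamma\ge d$. Let $\Gamma_d^{\rm pos}$ contain those with $\gamma\ge d$, for which a fraction at least $d$ can be followed to the end. Let $\Gamma_d^{\rm adm}=\{1_{[0,s]}:d\le s\le1\}$, which describes a common but unspecified length of follow-up.

**Theorem 3**: *For $0<d<1$, the three constants are as follows.*

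| Class | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| $\Gamma_d^{\rm all}$ | $d$ | $d$ | $4d/(1+\sqrt d)^2$ |
| $\Gamma_d^{\rm adm}$ | $d$ | $d$ | $(1+\sqrt d)^2/4$ |
| $\Gamma_d^{\rm pos}$ | $d(\log d)^2/(1-d)^2$ | $4\sqrt d/(1+\sqrt d)^2$ | $4\sqrt d/(1+\sqrt d)^2$ |

*The supremum defining $e_1$ is attained by $r=1_{[0,d]}$ in the first two rows, and by $r(u)=1/\{d+(1-d)u\}$ in the third.*

The proof is in Web Appendix C. In the first two rows, Theorems 1 and 2 give $\mathcal E_2=d$ for all $\alpha,\beta\in(0,1/2)$. For proportional odds, the optimal weight in these rows yields the truncated coefficient $\tau_{b,1}^*$ of Tai, Wang and Wells (2022), with the truncation time determined by $\bar S^3(t^*)=1-d$. Up to smoothing of the cutoff, their measure is then maximin among all fixed measures.

In the third row, at fixed $\alpha$ and $\beta$, $\mathcal E_2$ is at least of order $\sqrt d/\log(1/d)$ as $d\to0$. A fixed measure of the form (5) can therefore beat every single weighted tau by an unbounded factor.

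### 3.4 Modifications for an unknown length of follow-up

Call $\Gamma$ *nested* if any two of its members are ordered pointwise. Examples are $\Gamma_d^{\rm adm}$ and the profiles $(1-u)^c$ that arise from exponential failure and censoring times. For a given baseline, successive data cuts of one trial also produce nested profiles.

For such classes, (5) can be taken to be a first-passage comparison. Arrange the profiles from shortest to longest follow-up, and follow the population values $\sqrt n\,\tau(\gamma_j)/\sqrt{I_{\gamma_j}}$. The better group is the first to lead by a prescribed margin.

**Theorem 4**: *If $\Gamma$ is nested and $I_\gamma\ge d$ on $\Gamma$, then $e_3(\Gamma)\ge(1+\sqrt d)^2/4$ and*

$$\delta_3\le\sqrt{2\log\log(3/d)}+2(z_\alpha+z_{\beta/2})+3 .$$

*For $\Gamma_d^{\rm adm}$ and fixed $\alpha,\beta\in(0,1/2)$, as $d\to0$,*

$$\delta_3=\sqrt{2\log\log(1/d)}+O(1),\qquad \mathcal E_3\sim\frac{z^2}{2\log\log(1/d)} .$$

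The proof is in Web Appendix D. Under administrative censoring, tuning a margin to $n$ thus reduces the sample size inflation from $1/d$ to order $\log\log(1/d)$. No model for the unobserved tail is used.

## 4. NUMERICAL EXAMPLES

Take $\rho=0$ and exponential failure and censoring times, and let $c$ be the ratio of the censoring hazard to the failure hazard. Formula (4) gives ordinary Kendall's tau the efficiency $(1+c)(3-c)/4$ for $c<3$, and zero otherwise. The PH simulations of Tai, Wang and Wells (2022) use $c=1$, $0.2$ and $0.05$, where this equals $1$, $0.84$ and $0.77$. Their heaviest censoring is exactly the case in which tau is fully efficient.

Table 1 evaluates Theorem 3. The first two values of $d$ are the event fractions in their bladder cancer and catheter examples.

Table 1: Optimal guaranteed efficiencies.

| $d$ | $e_1=e_2$ (all, adm) | $e_3$ (all) | $e_3$ (adm) | $e_1$ (pos) | $e_2=e_3$ (pos) |
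|---|---|---|---|---|---|
| 0.55 | 0.550 | 0.725 | 0.758 | 0.971 | 0.978 |
| 0.22 | 0.220 | 0.408 | 0.540 | 0.829 | 0.869 |
| 0.05 | 0.050 | 0.134 | 0.374 | 0.497 | 0.597 |

The gain can be large at conventional error rates. Let $\Gamma=\{1_{[0,d]},1\}$ with $d=0.22$, $\alpha=0.025$ and $\beta=0.2$. Every fixed measure has guaranteed efficiency at most $0.22$. In (5), use slightly trimmed and smoothed versions of $r_{11}=r_{12}=1_{[0,d]}$ and $r_{22}=1$, with $c_{11}=c_{12}=-c_{21}=1.09\sqrt d$ and $c_{22}=0$.

At $\delta=3.9$, Lemma 6 below bounds the two powers from below, up to an arbitrarily small error, by

$$\Phi(3.9-1.09-1.96)\approx0.802,\qquad \Phi(3.9\sqrt d+1.09-1.96)-\Phi(1.96-3.9)\approx0.805 .$$

Hence $0.51\le\mathcal E_3\le0.54$.

## 5. CONCLUDING REMARKS

Removing the dependence on censoring has an unavoidable cost, and weighted versions of Kendall's tau suffice to minimize it in each of the senses considered here. The first-passage measure gives priority to early differences, which may be undesirable when benefit is delayed. Some such priority is forced. By Lemma 3, a censoring-free rule that detects a local effect under short follow-up must assign that direction to every local continuation of the curves.

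The results are asymptotic, and we report no simulations. The rules do not use the true baseline or censoring distributions, but $\Gamma$ must be specified on the probability scale of Section 2.2. An incorrect choice affects power and leaves (1) intact. For general classes at fixed $\alpha$ and $\beta$, we determine $\mathcal E_2$ and $\mathcal E_3$ only within the bounds of Theorem 2.

---

# Supporting Information

## Web Appendix A: Preliminary Results

### *Web Appendix A1: Properties of weights*

Profiles and weights are set to zero on $[1,\infty)$. By the Cauchy–Schwarz inequality, $\int r\le\sqrt{I_\gamma}\,\sigma_\gamma(r)\le\sigma_\gamma(r)$. Since $1/\gamma$ is nondecreasing, replacing $r$ by its nonincreasing rearrangement does not increase any $\sigma_\gamma(r)$.

To *smooth* a nonincreasing weight means to replace it by $\int K(v)r(u+v)\,dv$, where $K$ is an infinitely differentiable density supported just to the right of zero. The result is smooth, nonincreasing and at most $r$. Its integral can be made arbitrarily close to $\int r$.

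**Lemma 1**: *If $I_\gamma\ge d$, then $\mathrm{eff}(1_{[0,d]},\gamma)\ge d$. Hence $d\le e_1\le e_2\le e_3$. In the suprema defining these constants, it suffices to use nonincreasing weights with $\int r=1$ and $\sigma_\gamma(r)\le2/d$ for the profiles involved.*

*Proof.* Write $I=I_\gamma$ and $c=\gamma(I-)$. Then $c>0$, since otherwise $\int\gamma<I$. We have

$$\int_0^I(1/\gamma-1)\le c^{-1}\int_0^I(1-\gamma)=c^{-1}\int_I^1\gamma\le1-I .$$

So the average of $1/\gamma$ over $[0,I]$, and hence over $[0,d]$, is at most $1/I$. This proves the first claim.

The inequality $e_2\le e_3$ holds because a ratio of sums is at least the smaller of the two ratios. Finally, a weight of integral one whose criterion value is at least $d$ has $\sigma_\gamma(r)\le2/d$. ∎

**Lemma 2**: *For bounded nonincreasing functions $\gamma,\gamma'\ge0$ with positive integrals,*

$$h(\gamma,\gamma'):=\sup_r\frac{\int r}{\sigma_\gamma(r)+\sigma_{\gamma'}(r)}=\min_{0\le f\le1}\max\{\|1-f\|_\gamma,\|f\|_{\gamma'}\}.$$

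*Proof.* Whenever both variances are finite,

$$\int r\le\sigma_\gamma(r)\|1-f\|_\gamma+\sigma_{\gamma'}(r)\|f\|_{\gamma'} ,$$

which gives one inequality. For $0<\lambda<1$, take $f=\lambda\gamma/\{\lambda\gamma+(1-\lambda)\gamma'\}$. The difference $\|1-f\|_\gamma-\|f\|_{\gamma'}$ is continuous in $\lambda$, positive near $0$ and negative near $1$. Choose $\lambda$ so that the two norms have a common value $x$.

The weight $r=\lambda\gamma(1-f)=(1-\lambda)\gamma'f$ has $\sigma_\gamma(r)=\lambda x$ and $\sigma_{\gamma'}(r)=(1-\lambda)x$. Also $\int r=\int r(1-f)+\int rf=x^2$. Both sides therefore equal $x$. ∎

### *Web Appendix A2: Limiting power functions*

For the upper bounds on efficiency, fix the standard exponential baseline and realize each $\gamma$ by $G_0=G_1=\gamma(1-S^k)$. Let $N_\ell$ and $R_\ell$ be the failure counting and at-risk processes, and put $b_0=p_1b$ and $b_1=-p_0b$. The log likelihood ratio of $P_n(a)$ to $P_n(0)$ is

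$$\sum_\ell\Big\{\int\log(1+b_\ell/\sqrt n)\,dN_\ell-n^{-1/2}\int b_\ell R_\ell\,d\Lambda\Big\}=W_n(a)-\tfrac12\|a\|_\gamma^2+o_P(1).$$

Here $W_n(a)=n^{-1/2}\sum_\ell\int b_\ell(dN_\ell-R_\ell\,d\Lambda)$ is linear in $a$ and asymptotically $N(0,\|a\|_\gamma^2)$.

Fix finitely many profiles and countably many directions. Every subsequence has a further subsequence along which $D_n$ and the corresponding $W_n(a)$ converge jointly in law under each profile. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then gives, throughout the linear span of the directions,

$$\Pr\nolimits_{P_n(a)}(D_n=\pm)\to\pi_\gamma^\pm(a)=E\big[1(D=\pm)\exp\{W(a)-\tfrac12\|a\|_\gamma^2\}\big]. \tag{S1}$$

If $\pi_\gamma^\pm(a)>\alpha$, then (1) implies $P_n(a)\in A_n^\pm$ for all large $n$ in the subsequence.

**Lemma 3**: *Suppose a censoring-free rule has $\Pi(\delta)\ge1-\beta$. If $\|a\mp\delta\theta_\gamma\|_\gamma<z$ for some $\gamma\in\Gamma$, then $P_n(a)\in A_n^\pm$ for all large $n$.*

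*Proof.* In every limit (S1), the Neyman–Pearson lemma gives

$$\pi_\gamma^\pm(a)\ge\Phi(z_\beta-\|a\mp\delta\theta_\gamma\|_\gamma)>\alpha .\qquad∎$$

### *Web Appendix A3: Confidence limits for $\tau(r)$*

Let $\xi_\gamma$ be the centered Gaussian process with covariance $E\{\xi_\gamma(r)\xi_\gamma(r')\}=\int rr'/\gamma$.

**Lemma 4**: *Let $\epsilon>0$, and let $r$ be a smooth weight with support $[0,u_0]$, where $u_0\le1-2\epsilon$. There are statistics $L_n(r)\le U_n(r)$ with the following properties.*

*(a) Each of the events $\{L_n(r)>\sqrt n\,\tau(r)\}$ and $\{U_n(r)<\sqrt n\,\tau(r)\}$ has probability at most $\alpha+o(1)$, uniformly over all continuous $F_0,F_1$ and all $G_0,G_1$.*

*(b) Under $P_n(a)$, if $\gamma\ge\epsilon$ on $[0,u_0+\epsilon)$, the two statistics converge in law to $\int ra+\xi_\gamma(r)\mp z_\alpha\sigma_\gamma(r)$. The convergence is joint over finitely many such weights.*

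*Proof.* Put $\Delta=\Lambda_0-\Lambda_1$ and $H=(\Lambda_0+\Lambda_1)/2$. Then $\tau(r)=\int\omega(H)\,d\Delta$, where

$$\omega(x)=(kp_0p_1)^{1/2}\,r(1-\exp(-kx))\exp\{-(\rho+1)x\}$$

is smooth with compact support. Define

$$q_\ell(t)=(-1)^\ell\omega\{H(t)\}+\tfrac12\int_t^\infty\omega'(H)\,d\Delta .$$

Obtain $\hat\tau$ and $\hat q_\ell$ by substituting Nelson–Aalen estimators, using $\hat H(t-)$ inside $\omega$ and $\omega'$. Put $\hat\sigma^2=n\sum_\ell\int\hat q_\ell^2R_\ell^{-2}\,dN_\ell$.

For $j=0,1,2,3$, define $x_j$ by $1-\exp(-kx_j)=u_0+j\epsilon/4$. Let $\hat t$ be the first time that $\hat H\ge x_2$, and let $\eta=p_0p_1\epsilon^2$. If $\hat t<\infty$ and $R_\ell(\hat t)\ge\eta n_\ell$ for both groups, take $L_n$ and $U_n$ to be $\sqrt n\,\hat\tau\mp z_\alpha\max(\hat\sigma,\int r)$. Otherwise take them to be $\mp\infty$.

For (a), consider any sequence of distributions. Put $y_\ell=S_\ell G_\ell$, and let $t_n$ be the first time that $H=x_1$. Uniformly in time, $R_\ell/n_\ell-y_\ell=O_P(n^{-1/2})$. While $R_\ell>0$, the process $\hat\Lambda_\ell-\Lambda_\ell$ is a martingale with predictable variation $\int d\Lambda_\ell/R_\ell$. By Lenglart's inequality it is uniformly $O_P(n^{-1/2})$ on intervals where $y_\ell$ is bounded away from zero (Andersen et al., 1993, Sections II.5 and IV.1). After passing to a subsequence, there are two cases.

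*Case 1: $\min_\ell y_\ell(t_n)<\eta/2$ for all $n$.* Let $s_n<t_n$ be the last time at which both $y_\ell$ are at least $\eta/2$. Consistency on $[0,s_n]$ gives $\hat t>s_n$ with probability tending to one. After $s_n$, one of the ratios $R_\ell/n_\ell$ is at most $\eta/2+o_P(1)$. So the confidence limits are infinite with probability tending to one.

*Case 2: both $y_\ell\ge\eta/2$ on $[0,t_n]$ for all $n$.* With probability tending to one, $\hat H(t_n)>x_0$, and then only $[0,t_n]$ contributes to the estimators. On that interval,

$$\hat\tau-\tau=\int\omega(\hat H_-)\,d(\hat\Delta-\Delta)+\int\{\omega(\hat H_-)-\omega(H)\}\,d\Delta .$$

Lenglart's inequality allows $\omega(\hat H_-)$ to be replaced by $\omega(H)$ in the first term, with error $o_P(n^{-1/2})$. Since $|d\Delta|\le2\,dH$, the second term is $\int\omega'(H)(\hat H-H)\,d\Delta+O_P(n^{-1})$. Fubini's theorem and another use of Lenglart's inequality give

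$$\sqrt n(\hat\tau-\tau)=\sum_\ell\frac{\sqrt n}{n_\ell}\int_0^{t_n}\frac{q_\ell}{y_\ell}\,(dN_\ell-R_\ell\,d\Lambda_\ell)+o_P(1).$$

The main term is a sum of independent centered variables bounded by a constant times $n^{-1/2}$. Its variance is the bounded sequence $\sigma_n^2=\sum_\ell(n/n_\ell)\int q_\ell^2\,d\Lambda_\ell/y_\ell$. The same martingale bounds give $\sup|\hat q_\ell-q_\ell|=o_P(1)$ and $\hat\sigma^2-\sigma_n^2=o_P(1)$.

Along any subsequence with $\sigma_n\to\sigma\ge0$, the limit law is $N(0,\sigma^2)$. Since $\max(\sigma,\int r)>0$, this proves (a).

For (b), note that $G_\ell\ge\min(p_0,p_1)G$. Both limiting at-risk probabilities therefore exceed $\eta$ at the first time that $\Lambda=x_3$. So Case 2 applies, and the confidence limits are finite with probability tending to one. Moreover, $q_\ell\to(-1)^\ell\omega(\Lambda)$ uniformly. The identities

$$du=kS^k\,d\Lambda,\qquad \frac1{p_0G_0}+\frac1{p_1G_1}=\frac1{p_0p_1G}$$

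show that $\sqrt n\,\tau(r)\to\int ra$ and that the limiting covariances are $\int rr'/\gamma$. Finally, $\sigma_\gamma(r)\ge\int r$. ∎

### *Web Appendix A4: Reduction to finitely many profiles*

For $\epsilon>0$, say that $\gamma_i$ *fits* $\gamma$ if three conditions hold: $\gamma_i\le\gamma$; $I_\gamma-I_{\gamma_i}\le5\epsilon$; and $\gamma(u+\epsilon)\ge\epsilon$ whenever $\gamma_i(u)>0$. The *pilot sample* consists of the first $\lceil\sqrt n\rceil$ subjects of each group.

**Lemma 5**: *For small $\epsilon$, there are profiles $\gamma_1,\dots,\gamma_N$ and an index $\hat\imath$ computed from the pilot sample such that the following hold.*

*(a) Each $\gamma_i$ vanishes on $[1-2\epsilon,1]$ and has $I_{\gamma_i}\ge d-4\epsilon$. The $\gamma_i$ are nested if $\Gamma$ is nested.*

*(b) Under any $P_n(a)$ with profile $\gamma\in\Gamma$, the probability that $\gamma_{\hat\imath}$ fits $\gamma$ tends to one.*

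*(c) For $m=1,2,3$, $e_m(\{\gamma_1,\dots,\gamma_N\})\ge e_m(\Gamma)-o(1)$ as $\epsilon\to0$.*

*Proof.* By Helly's theorem, $\Gamma$ has a finite $\epsilon^2/2$-net $g_1,\dots,g_N\in\Gamma$ in $L^1$. Put $\gamma_i(u)=\{g_i(u+2\epsilon)-2\epsilon\}_+$. This gives (a).

If $\int|g_i-\gamma|<\epsilon^2$, monotonicity gives $\gamma(u+\epsilon)\ge g_i(u+2\epsilon)-\epsilon$, so $\gamma_i$ fits $\gamma$. For (b), it is therefore enough to find an $L^1$-consistent estimator $\hat\gamma$ and select the nearest $g_i$.

The laws of the pilot sample under $P_n(a)$ and $P_n(0)$ have squared Hellinger distance $O(n^{-1/2})$, so we may work under $P_n(0)$. Substitute Kaplan–Meier estimators in $\gamma(u)=G(t_u)$, using Group 0 to estimate $S$. Set $\hat\gamma(u)=0$ unless both groups are at risk at the estimate of $t_u$. The Kaplan–Meier estimator is uniformly consistent up to the largest observation (Wang, 1987). Hence $\hat\gamma(u)\to\gamma(u)$ in probability at continuity points where $\gamma(u)>0$. Beyond the support of $\gamma$, we have $\hat\gamma(u)=0$ with probability tending to one. Bounded convergence proves (b).

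For (c), let $r$ be nonincreasing with $\int r=1$ and $\sigma_{g_i}(r)\le K=2/d$. Put $\zeta=\epsilon^{1/4}$ and $\tilde r(u)=\{r(u+2\epsilon+\zeta)-\zeta\}_+$. If $\tilde r(u)>0$, then integrating $r^2/g_i$ over $[u+2\epsilon,u+2\epsilon+\zeta]$ gives $g_i(u+2\epsilon)\ge\zeta^3/K^2$. Thus $\gamma_i(u)\ge(1-2K^2\zeta)g_i(u+2\epsilon)$ at such $u$, and

$$\sigma_{\gamma_i}^2(\tilde r)\le\frac{\sigma_{g_i}^2(r)}{1-2K^2\zeta},\qquad \int\tilde r\ge1-\zeta-K\sqrt{2\epsilon+\zeta}.$$

The weight $\tilde r$ does not depend on $i$, so (c) follows from Lemma 1. ∎

### *Web Appendix A5: The rule and its power*

**Lemma 6**: *For the profiles of Lemma 5, let $r_{ij}=r_{ji}$ be smooth nonincreasing weights with $\sigma_{\gamma_i}(r_{ij})<\infty$, and let $c_{ij}+c_{ji}\ge0$. There is a censoring-free rule for the sets (5). For $\gamma\in\Gamma$, its lower limiting power under $P_n(\pm\delta\theta_\gamma)$ is at least*

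$$\min_{i:\ \gamma_i\text{ fits }\gamma}\Pr\Big\{\delta\theta_\gamma\int r_{ij}+\xi_\gamma(r_{ij})>c_{ij}+z_\alpha\sigma_\gamma(r_{ij})\ \text{ for all }j\Big\}. \tag{S2}$$

*Proof.* Compute the limits of Lemma 4 without the pilot sample. With $i=\hat\imath$, declare $+$ if $L_n(r_{ij})>c_{ij}$ for all $j$. Declare $-$ if $U_n(r_{ij})<-c_{ij}$ for all $j$. Since $c_{ii}\ge0$, these events are disjoint, and no pair with $F_0=F_1$ belongs to either set in (5).

If $(F_0,F_1)\notin A_n^+$, every row $i$ has a column $j$ with $\sqrt n\,\tau(r_{ij})\le c_{ij}$. Conditionally on the pilot sample, declaring $+$ thus requires one specified lower limit to exceed its target. Lemma 4(a) gives (1), and the other sign is symmetric. Lemmas 4(b) and 5(b) give (S2). ∎

We also use standard Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Chapters 5 and 10). Let $M$ be the maximum of a centered Gaussian vector, or of a continuous centered Gaussian process on a compact interval, with variances at most one. Then $E\exp\{\lambda(M-EM)\}\le\exp(\lambda^2/2)$, $\mathrm{Var}(M)\le1$, and $\Pr\{M\le\mathrm{med}(M)+x\}\ge\Phi(x)$ for $x\ge0$. Consequently,

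$$\Pr(M\le EM+1+x)\ge\Phi(x),\qquad x\ge0. \tag{S3}$$

## Web Appendix B: Proofs of the General Efficiency Bounds

### *Web Appendix B1: Proof of Theorem 1*

Suppose a censoring-free rule has $\Pi(\delta)\ge\Phi(\sqrt e\,\delta-z_\alpha)$ for all $\delta>0$, where $e>0$. Fix a finite set $\Gamma_0\subset\Gamma$, and take a limit (S1) on the space of dyadic step functions.

By (1), $\pi_\gamma^\pm(0)\le\alpha$. The power assumption and continuity give equality. The derivative of $\pi_\gamma^\pm$ at zero is the linear functional $\psi_\gamma^\pm(a)=E\{1(D=\pm)W(a)\}$. With $\varphi=\Phi'$, the Neyman–Pearson lemma and the power assumption give, respectively,

$$|\psi_\gamma^\pm(a)|\le\varphi(z_\alpha)\|a\|_\gamma,\qquad \pm\psi_\gamma^\pm(1)\ge\varphi(z_\alpha)\sqrt{eI_\gamma}.$$

If $\psi_\gamma^+(a)>0$ and $\psi_{\gamma'}^-(a)>0$, then both limiting powers exceed $\alpha$ at $ta$ for small $t>0$. This would put $P_n(ta)$ in both $A_n^+$ and $A_n^-$. Two nonzero linear functionals that are never positive together are negative multiples of each other. Therefore $\psi_\gamma^+/\psi_\gamma^+(1)$ is the same functional for all $\gamma\in\Gamma_0$.

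This functional is bounded on $L^2[0,1]$, so it equals $\int ra$ for some $r\in L^2$ with $\int r=1$. By density, $|\int ra|\le\|a\|_\gamma/\sqrt{eI_\gamma}$ for all $a\in L^2$. Taking $a=r/(\gamma+\eta)$ and letting $\eta\downarrow0$ gives $\sigma_\gamma^2(r)\le1/(eI_\gamma)$ on $\Gamma_0$.

The sets $\{r\in L^2:\int r=1,\ \sigma_\gamma^2(r)\le1/(eI_\gamma)\}$ are bounded and convex, and they are closed by Fatou's lemma. They are thus weakly compact, and we have shown that their finite intersections are nonempty. If $r$ belongs to all of them, the weight $|r|$ shows that $e\le e_1(\Gamma)$.

Conversely, choose a smooth nonincreasing weight $r$ that is nearly optimal for $e_1(\{\gamma_1,\dots,\gamma_N\})$. Apply Lemma 6 with $r_{ij}=r$ and $c_{ij}=0$. Then (S2) equals $\Phi\{\delta\sqrt{\mathrm{eff}(r,\gamma)}-z_\alpha\}$. By Lemma 5, $\mathrm{eff}(r,\gamma)\ge e_1(\Gamma)-o(1)$ uniformly on $\Gamma$ as $\epsilon\to0$. ∎

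### *Web Appendix B2: Proof of Theorem 2*

**Upper bound for $m=3$.** Suppose $\Pi(\delta)\ge1-\beta$. Fix $\gamma,\gamma'\in\Gamma$, and write $\theta=\theta_\gamma$ and $\theta'=\theta_{\gamma'}$. With $f$ the minimizer in Lemma 2, put $a=\delta\{(\theta+\theta')f-\theta'\}$.

Both $\|a-\delta\theta\|_\gamma$ and $\|a+\delta\theta'\|_{\gamma'}$ are at most $\delta(\theta+\theta')h(\gamma,\gamma')$. By Lemma 3, they cannot both be less than $z$. Hence $\delta(\theta+\theta')h(\gamma,\gamma')\ge z$, which gives $\mathcal E_3\le e_3$.

**Upper bound for $m=2$.** A fixed measure must also serve different sample sizes. For rational $\kappa>0$ and integer $\kappa n$, we have $P_n(a)=P_{\kappa n}(\sqrt\kappa\,a)$. Apply Lemma 3 to $\gamma$ at size $n$ and to $\gamma'$ at size $\kappa n$. The preceding argument then holds with $\kappa\gamma'$ in place of $\gamma'$, and gives

$$\frac\delta z\ge\inf_{\int r=1}\Big\{w\frac{\sigma_\gamma(r)}\theta+(1-w)\frac{\sigma_{\gamma'}(r)}{\theta'}\Big\},\qquad w=\frac\theta{\theta+\theta'/\sqrt\kappa}. \tag{S4}$$

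Let $x_*=e_1(\{\gamma,\gamma'\})^{-1/2}$. Consider the points $(x,x')\in\mathbb R^2$ with $x\ge\sigma_\gamma(r)/\theta$ and $x'\ge\sigma_{\gamma'}(r)/\theta'$ for some weight of integral one. They form a nonempty convex set disjoint from $\{x<x_*,\,x'<x_*\}$. By separation, some $w_0\in[0,1]$ satisfies $w_0x+(1-w_0)x'\ge x_*$ on this set.

The values of $w$ in (S4) are dense in $(0,1)$. For any $\eta\in(0,1)$, one of them has $w\ge(1-\eta)w_0$ and $1-w\ge(1-\eta)(1-w_0)$. Thus $\delta/z\ge(1-\eta)x_*$, which gives $\mathcal E_2\le e_2$.

**Lower bounds.** Use Lemma 5 with $4\epsilon\le d/2$. Below, $o(1)$ refers to $\epsilon\to0$ and includes the optimization and smoothing errors.

For each unordered pair $\{i,j\}$, choose a nonincreasing weight $r$ of integral one that is nearly optimal in the pairwise problem defining $e_m$. By Lemma 1, both standard deviations may be taken to be at most $4/d$. Put $L=32(2+z)/d^2$, and obtain $r_{ij}$ by smoothing $\min(r,L\gamma_i,L\gamma_j)$. Since $\int(r-L\gamma_i)_+\le\sigma_{\gamma_i}^2(r)/L$, and likewise for $j$,

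$$\mu_{ij}:=\int r_{ij}\ge\frac{1+z}{2+z}-o(1).$$

Write $s_{ij}=\sigma_{\gamma_i}(r_{ij})$ and $\theta_i=\theta_{\gamma_i}$. For small $\epsilon$, $s_{ij}\ge\mu_{ij}\ge1/3$. When $m=2$, take $c_{ij}=0$. When $m=3$, take

$$c_{ij}=\delta\mu_{ij}\frac{\theta_is_{ji}-\theta_js_{ij}}{s_{ij}+s_{ji}}=-c_{ji},\qquad\text{so that}\qquad \frac{\delta\theta_i\mu_{ij}-c_{ij}}{s_{ij}}=\frac{\delta(\theta_i+\theta_j)\mu_{ij}}{s_{ij}+s_{ji}} .$$

If $\gamma_i$ fits $\gamma$, then $\theta_\gamma=\theta_i+o(1)$ and $\sigma_\gamma(r_{ij})\le s_{ij}$. In both cases, Lemma 5(c) therefore gives

$$\frac{\delta\theta_\gamma\mu_{ij}-c_{ij}}{s_{ij}}\ge\delta\sqrt{e_m(\Gamma)}\,\frac{1+z}{2+z}-o(1). \tag{S5}$$

It remains to bound $E\max_j\xi_\gamma(r_{ij})/s_{ij}$ independently of $N$. Change time to $v(u)=\int_0^u1/\gamma$, and extend the weights by zero beyond the range of $v$. For $r=r_{ij}$, we have $\xi_\gamma(r)=\int r\,dB$ for a Brownian motion $B$, and $\sigma_\gamma^2(r)=\int r^2\,dv$. Since $v\gamma\le1$, we also have $r\le L\gamma\le L\min(1,1/v)$.

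For $l\in\mathbb Z$, put

$$M_l=2^{-l/2}\max_{2^l\le v\le2^{l+1}}\{B(v)-B(2^l)\},$$

which has the law of $|N(0,1)|$. On each dyadic block, a nonincreasing weight is a mixture of indicators of initial subintervals. Hence

$$\xi_\gamma(r)\le\sum_lr(2^l)2^{l/2}M_l,\qquad \sum_lr(2^l)^22^l\le2\sigma_\gamma^2(r),\qquad r(2^l)2^{l/2}\le L2^{-|l|/2}.$$

Let $J=\lceil2\log_2L\rceil$. Apply the Cauchy–Schwarz inequality to the terms with $|l|\le J$, and the last bound to the others. This gives

$$E\max_j\xi_\gamma(r_{ij})/s_{ij}\le w_*:=\sqrt{4J+2}+15 .$$

By (S2), (S3), (S5) and Gaussian symmetry, the rule has $\Pi\ge1-\beta$ on $[\delta,\infty)$ for small $\epsilon$, provided that

$$\delta\sqrt{e_m}\,(1+z)/(2+z)>z+w_*+1 .$$

Thus $\delta_m\sqrt{e_m}\le z+2w_*+2$. Since $2w_*+2\le C\sqrt{\log\{(3+z)/d\}}$ for an absolute constant $C$, the theorem follows. ∎

## Web Appendix C: Proof of Theorem 3

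### *Web Appendix C1: Administrative censoring*

Lemma 1 gives $e_1\ge d$ for both $\Gamma_d^{\rm all}$ and $\Gamma_d^{\rm adm}$. A weight with positive efficiency under $1_{[0,d]}$ must vanish beyond $d$. Its efficiency under $\gamma\equiv1$ is then at most $d$. So $e_1=e_2=d$ for both classes.

If $\gamma\le\gamma'$, the choice $r=\gamma$ gives $h(\gamma,\gamma')\ge\sqrt{I_\gamma}/2$. Hence

$$(\theta_\gamma+\theta_{\gamma'})h(\gamma,\gamma')\ge\tfrac12\big(1+\sqrt{I_\gamma/I_{\gamma'}}\big)\ge\tfrac12(1+\sqrt d). \tag{S6}$$

For a constant profile $c$, the Cauchy–Schwarz inequality gives

$$h(1_{[0,d]},c)=\sqrt d/(1+c^{-1/2}). \tag{S7}$$

Taking $c=1$ shows that (S6) is sharp for $\Gamma_d^{\rm adm}$.

### *Web Appendix C2: Arbitrary censoring*

Taking $c=d$ in (S7) gives $e_3(\Gamma_d^{\rm all})\le4d/(1+\sqrt d)^2$. For the converse, let two profiles have integrals $I$ and $I'$, and put $m=\min(I,I')$ and $M=\max(I,I')$. We prove that

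$$h(\gamma,\gamma')\ge\sqrt{mM}/(1+\sqrt M). \tag{S8}$$

This suffices, because it implies

$$(\theta_\gamma+\theta_{\gamma'})h(\gamma,\gamma')\ge\frac{\sqrt m+\sqrt M}{1+\sqrt M}\ge\frac{2\sqrt m}{1+\sqrt m}\ge\frac{2\sqrt d}{1+\sqrt d}.$$

Let $f$ be the minimizer in Lemma 2. Write $\gamma(u)=\Pr(V>u)$, where $V\in[0,1]$ has mean $I$. Then $\|1-f\|_\gamma^2=E\int_0^V(1-f)^2$. Among laws with mean $I$, this expectation is minimized by a law on at most two points. The same applies to $\|f\|_{\gamma'}^2$.

We may therefore assume that $\gamma$ equals $1$ on $[0,s)$, $(I-s)/(t-s)$ on $[s,t)$ and $0$ afterwards, where $s<I\le t$. The profile $1_{[0,I)}$ is represented by $s=0$ and $t=I$. We may likewise assume that $\gamma'$ has this form with $s'<I'\le t'$, and label the profiles so that $s\le s'$.

We use the following inequality, valid for $0\le v<x\le y\le w$:

$$v+\frac{(x-v)(w-v)}{y-v}=x+\frac{x-v}{y-v}(w-y)\le\frac{xw}y. \tag{S9}$$

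Put $J=\min(I',t)\ge m$ and $K=\max(I',t)\in[M,1]$. We first find $q$ with $0\le q\le1$, equal to $1$ on $[0,s)$ and to $0$ on $[t,1]$, such that $\int q=J$ and $\sigma_{\gamma'}^2(q)\le J/K$.

If $t\le s'$, take $q=1_{[0,t)}$. If $t\ge t'$, take $q=\gamma'$. In both cases $\sigma_{\gamma'}^2(q)=J$. Otherwise, let $q$ equal $1$ on $[0,s')$ and $(J-s')/(t-s')$ on $[s',t)$. Since $(J-s')(K-s')=(I'-s')(t-s')$, (S9) gives

$$\sigma_{\gamma'}^2(q)=s'+\frac{(J-s')(t'-s')}{K-s'}\le\frac{Jt'}K\le\frac JK .$$

Now let $r=1$ on $[0,s)$ and $r=\kappa q$ afterwards, where $\kappa=(m-s)/(J-s)\le m/J$. Then $\int r=m$, and

$$\sigma_{\gamma'}^2(r)\le s+\kappa(J/K-s)=m+\kappa(J/K-J)\le m/K .$$

Using $q^2\le q$ and (S9),

$$\sigma_\gamma^2(r)\le s+\kappa^2(J-s)\frac{t-s}{I-s}=s+\frac{(m-s)(K-s)}{M-s}\le\frac{mK}M .$$

The function $K^{-1/2}+(K/M)^{1/2}$ is convex in $\log K$, and it equals $1+M^{-1/2}$ at both $K=M$ and $K=1$. Hence $\sigma_\gamma(r)+\sigma_{\gamma'}(r)\le\sqrt m\,(1+M^{-1/2})$, which proves (S8).

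### *Web Appendix C3: Profiles bounded below*

Put $\mu(u)=d+(1-d)u$ and $A=\int_0^11/\mu=\log(1/d)/(1-d)$. Let $\gamma_s$ equal $1$ on $[0,s]$ and $d$ afterwards. Direct integration gives $I_{\gamma_s}=\mu(s)$ and $\sigma_{\gamma_s}^2(1/\mu)=1/\{d\,\mu(s)\}$.

For any $\gamma\in\Gamma_d^{\rm pos}$, the function $\log\gamma$ is a mixture of the functions $\log\gamma_s$. By Hölder's inequality, $\log I_\gamma+\log\sigma_\gamma^2(1/\mu)$ is convex in $\log\gamma$. Thus $I_\gamma\sigma_\gamma^2(1/\mu)\le1/d$, and $\mathrm{eff}(1/\mu,\gamma)\ge A^2d$.

Conversely, every weight satisfies

$$A\sup_sI_{\gamma_s}\sigma_{\gamma_s}^2(r)\ge\int_0^1\sigma_{\gamma_s}^2(r)\,ds=\frac1d\int r^2\mu\ge\frac{(\int r)^2}{Ad}.$$

So $e_1=A^2d$.

Now take two profiles in the class and $r=\sqrt{\gamma\gamma'}$. Both efficiencies equal $(EX)^2/EX^2$, where $X=\sqrt{\gamma'/\gamma}$ and the expectation uses the density $\gamma/I_\gamma$. By monotonicity, $X$ takes values in an interval $[x,\kappa x]$ with $\kappa=d^{-1/2}$. The inequality $E\{(X-x)(\kappa x-X)\}\ge0$ yields Kantorovich's bound $(EX)^2/EX^2\ge4\kappa/(1+\kappa)^2$. Hence $e_2\ge4\sqrt d/(1+\sqrt d)^2$.

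Finally, take $s=\sqrt d/(1+\sqrt d)$, $\gamma=\gamma_s$ and $\gamma'\equiv\sqrt d$. Both profiles have integral $\sqrt d$. If $f$ equals $1-s$ on $[0,s]$ and $s$ afterwards, then $\|1-f\|_\gamma=\|f\|_{\gamma'}=s$. Lemma 2 gives $e_3\le4s^2/\sqrt d=4\sqrt d/(1+\sqrt d)^2$. Since $e_2\le e_3$, the proof is complete. ∎

## Web Appendix D: Proof of Theorem 4

### *Web Appendix D1: The first-passage rule*

The bound on $e_3$ is (S6). For the bound on $\delta_3$, smooth the nested profiles of Lemma 5 with a common kernel. This gives weights $r_1\le\dots\le r_N$ with $J_j:=\int r_j\ge I_{\gamma_j}-\epsilon$. Put

$$w=\sqrt{2\log\log(3/d)},\qquad m=z_\alpha+z_{\beta/2}+w+2.5 .$$

In Lemma 6, take $r_{ij}=r_{\min(i,j)}$. Take $c_{ij}=m\sqrt{J_i}$ for $j\ge i$, and $c_{ij}=-m\sqrt{J_j}$ for $j<i$.

Suppose $\gamma_i$ fits $\gamma$, and put $Z_j=-\xi_\gamma(r_j)/\sqrt{J_j}$ for $j\le i$. These variables have variance at most one, since $r_j\le\gamma$. The event in (S2) occurs if

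$$\max_{j\le i}Z_j<m-z_\alpha\qquad\text{and}\qquad Z_i<\delta\theta_\gamma\sqrt{J_i}-m-z_\alpha. \tag{S10}$$

By nesting, $\min(J_j,J_l)=\int\min(r_j,r_l)$. The matrix with entries $\int\{\min(r_j,r_l)-r_jr_l/\gamma\}$ is an integral of Brownian bridge covariance matrices, so it is positive semidefinite. Hence $(B(J_j))_{j\le i}$ has the law of $(-\xi_\gamma(r_j))_{j\le i}$ plus an independent centered Gaussian vector. Jensen's inequality gives

$$E\max_{j\le i}Z_j\le E\max_{d-5\epsilon\le s\le1}B(s)/\sqrt s .$$

For small $\epsilon$, this range is covered by at most $\log(3/d)$ intervals of the form $[\exp(-l),\exp(1-l)]$. On each, the expected maximum is at most $E\max_{s\le\exp(1)}B(s)<1.4$. The exponential moment bound preceding (S3) then gives $E\max_jZ_j\le w+1.4$.

By (S3), the first condition in (S10) fails with probability at most $\beta/2$. Since $\theta_\gamma\sqrt{J_i}=1-o(1)$ as $\epsilon\to0$, the second also fails with probability at most $\beta/2$ once $\epsilon$ is small and $\delta\ge m+z_\alpha+z_{\beta/2}+0.5$. This proves the bound on $\delta_3$.

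### *Web Appendix D2: Necessity of the iterated logarithm*

We use the truncated second moment method (Ingster and Suslina, 2003). Here $n\to\infty$ first, and $o(1)$ refers to $d\to0$. Put

$$Q=\log(1/d),\qquad s_j=Q^{-j},\qquad N=\lfloor Q/\log Q\rfloor,\qquad y=\sqrt{2\log N}=\sqrt{2\log Q}+o(1).$$

Then $s_N\ge d$. Fix $x$ with $(1-\beta)\Phi(x)>\alpha$. Suppose that, for arbitrarily small $d$, some censoring-free rule has $\Pi(\delta)\ge1-\beta$ on $\Gamma_d^{\rm adm}$ at $\delta=y-x$.

For $1\le j\le N$, let $a_j$ equal $-\delta/\sqrt{s_j}$ on $(s_{j+1},s_j]$ and $\delta$ elsewhere. Under the profile $1_{[0,s_j]}$, the distance from $a_j$ to the constant $-\delta/\sqrt{s_j}$ is at most $2\delta/\sqrt Q=o(1)$. For small $d$, Lemma 3 therefore gives $P_n(a_j)\in A_n^-$ for all large $n$.

Now use the profile $\gamma\equiv1$. In a limit (S1), we have $\pi^+(a_j)\le\alpha$ for every $j$, while $\pi^+(\delta)\ge1-\beta$. The functions $a_j-\delta$ have disjoint supports, and their norms satisfy, uniformly in $j$,

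$$\mu_j=\delta(1+\sqrt{s_j})\sqrt{1-1/Q}=\delta+o(1).$$

Under the limit law at the constant direction $\delta$, the likelihood ratios of the $a_j$ are thus $\exp(\mu_jZ_j-\mu_j^2/2)$, where the $Z_j$ are independent standard normal variables. Define

$$Y=\frac1N\sum_{j=1}^N\exp(\mu_jZ_j-\mu_j^2/2)\,1(Z_j\le y).$$

Then $EY=\Phi(x)+o(1)$. Since $N=\exp(y^2/2)$, the Gaussian tail bound gives

$$\mathrm{Var}(Y)\le\max_j\frac{\exp(\mu_j^2)\,\Phi(y-2\mu_j)}N\le\max_j\frac{\exp\{-(y-\mu_j)^2\}}{2\mu_j-y}=o(1).$$

Consequently,

$$\alpha\ge\frac1N\sum_j\pi^+(a_j)\ge E\{1(D=+)\,Y\}\ge(1-\beta)\Phi(x)-o(1),$$

which is a contradiction. Hence $\delta_3\ge y-x$ for all small $d$. Together with Web Appendix D1, this proves the expansion of $\delta_3$, and the formula for $\mathcal E_3$ follows. ∎
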